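# A Short Regret Analysis of the Efficient Fair Probabilistic Multi-armed Bandit for Spectrum Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The EFP-MAB algorithm of Guo, Zhang, Li and Krunz learns a fair randomized schedule for $N$ links by choosing among $K$ meta-arms over $T$ time steps. We give a short, self-contained proof of its $O(\sqrt{KT\log T})$ expected regret bound under max-min fairness. The idea is to compare each upper confidence bound with the empirical mean at the end of the run. These final means, weighted by the play counts, add up exactly to the reward that a link receives. The proof therefore needs only one application of Hoeffding's inequality, and no martingale tail bound, surrogate regret or concavity lemma. The same calculation gives the $O(N\sqrt{KT\log T})$ bound under fairness constraints. The algorithm and the regret definitions are unchanged, and the constants are explicit.**

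***Index Terms*—Multi-armed bandit, max-min fairness, regret analysis, spectrum sharing.**

## I. Introduction

Wireless links in a shared band can often transmit together if their receivers cancel interference. How well each link does depends on which other links are active, and a scheduler has to learn this from feedback. A fair scheduler must also mix several transmitting sets, since any single set may starve some link.

Guo et al. [1] treat this task as a multi-armed bandit (MAB) problem. Their efficient fair probabilistic MAB (EFP-MAB) algorithm solves a linear program built from upper confidence bounds (UCBs) and samples from the solution. Their main theorem bounds its expected max-min regret by $O(\sqrt{KT\log T})$.

The difficulty is that performance is measured by the smallest *realized* total reward. The worst link depends on the whole run, so one cannot simply take expectations link by link. The usual remedy is to prove a bound for mean rewards and then transfer it to realized rewards with a martingale tail inequality for each link. We show that this second stage can be dropped.

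### A. Contributions

(1) We prove the main theorem of [1] by comparing the UCBs with the final empirical means. This bounds the shortfall of every link by one common random variable, whose expectation is elementary to estimate.

(2) We deduce the bound of [1] under fairness constraints from the same inequality, for all $N$ and $K$.

(3) We make the role of $N$ explicit. The max-min proof in [1] absorbs a remainder depending on $N$ into its $O(\cdot)$ notation. We obtain a smaller remainder and show by example that one is unavoidable.

## II. Related Work

The model was introduced by Guo et al. and is developed in [2], from which the proof in [1] takes two lemmas. The closest earlier analysis is that of Agrawal and Devanur [3], who study UCB algorithms for concave functions of the average reward vector. For the minimum function, their result gives regret $O(\sqrt{KT\log(KTN/\delta)})$ with probability $1-\delta$, using confidence radii tuned to $N$ and $\delta$. We follow them in bounding the benchmark by Jensen's inequality and in comparing summed optimistic values with realized rewards. Our proof differs in how that comparison is made.

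Busa-Fekete et al. [4, Claim 1] compare play counts with summed selection probabilities using Azuma's inequality. We use the same difference, but need only its variance. Harada et al. [5] study the minimum realized total in an allocation model, by way of a surrogate regret and further tail bounds.

O'Donoghue et al. [6] give a short analysis of a max-min UCB rule for matrix games, and Pardeshi et al. [7] analyze UCB for general welfare functions. Both define regret as a sum of per-round terms, so the minimum of realized totals does not arise. Optimism, the reward tape, the clean event and the summation of confidence radii are standard tools [8], [9], and we claim none of them as new.

## III. System Model and Problem Formulation

### A. System Model

There are $N$ links, called *arms* and indexed by $a\in[N]$. There are $K$ sets of links that may transmit together, called *meta-arms* and indexed by $i\in[K]$. Playing $i$ at time $t$ gives each arm an observed reward $r(i,a,t)\in[0,1]$ with unknown mean $g(i,a)$. Arms outside the meta-arm receive $0$.

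The reward vector is drawn independently of the past, from a distribution that depends only on $i$. Its coordinates may be dependent. Logarithms are natural, and $T\ge2$, so that $\log T>0$.

### B. Problem Formulation

At time $t$, the learner chooses a probability vector $\mathbf p_t$ from its past observations and plays $c_t\sim\mathbf p_t$. The benchmark plays i.i.d. meta-arms $b_t\sim\mathbf p^*$, where $\mathbf p^*$ is specified below. The totals of arm $a$ under the two policies are

$$Y_a=\sum_{t=1}^T r(c_t,a,t),\qquad Y_a^*=\sum_{t=1}^T r(b_t,a,t).$$

*1) Max-min Fairness Objective:* Let $\mathcal F_1$ be the set of probability vectors on $[K]$. The vector $\mathbf p^*$ maximizes $U_1(\cdot,\mathbf g)$ over $\mathcal F_1$, and the utility and regret are

$$U_1(\mathbf p,\mathbf g)=\min_a\sum_i p_i\,g(i,a),\qquad R_T=\min_a Y_a^*-\min_a Y_a. \tag{1}$$

*2) Total Reward under Fairness Constraints:* Let $\mathcal F_2\subseteq\mathcal F_1$, assumed nonempty, consist of the vectors that schedule each arm $a$ with probability at least a given $d_a$. Here $\mathbf p^*$ maximizes $U_2(\cdot,\mathbf g)$ over $\mathcal F_2$, and

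$$U_2(\mathbf p,\mathbf g)=\sum_a\sum_i p_i\,g(i,a),\qquad R_T=\sum_a Y_a^*-\sum_a Y_a. \tag{2}$$

## IV. The EFP-MAB Algorithm and Its Regret

Let $n_t(i)$ be the number of plays of $i$ in the first $t$ steps. Let $\hat g(i,a,t)$ be the average reward of arm $a$ over those plays, or $0$ if there are none. The confidence radii are

$$w(n)=\sqrt{\frac{2\log T}{n+1}},\qquad w_{t,i}=w\big(n_{t-1}(i)\big).$$

> **Algorithm 1** EFP-MAB [1], with $j=1$ for problem (1) and $j=2$ for problem (2).
>
> For $t=1,\dots,T$:
> 1. Form the matrix $\bar{\mathbf g}_t$ with entries $\bar g(i,a,t)=\min\{\hat g(i,a,t-1)+w_{t,i},\,1\}$.
> 2. Choose any maximizer $\mathbf p_t$ of $U_j(\cdot,\bar{\mathbf g}_t)$ over $\mathcal F_j$.
> 3. Play $c_t\sim\mathbf p_t$ and update the counts and averages.

### A. Performance under the Max-min Fairness Objective

**Theorem 1.** *For all $N,K\ge1$ and $T\ge2$, the regret (1) of EFP-MAB satisfies*

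$$\mathbb E[R_T]\le 10\sqrt{KT\log T}+\frac{15NK}{T^2}.$$

*Remark 1:* This contains [1, Theorem 1]. The estimate behind that theorem, [1, Eq. (32)], is $O(\sqrt{KT\log T})+2N/T+2NK/T^3$, with the last two terms absorbed into the first. If $K\ge T/15$, our first term alone exceeds the trivial bound $T$. Otherwise our second term is less than $N/T$, and it is at most $15\sqrt{KT}$ when $N\le T^2$. Hence $\mathbb E[R_T]=O(\sqrt{KT\log T})$ for every fixed $N$, and with an absolute constant for all $N\le T^2$. Theorem 1 is proved in Section VI-A.

No analysis of this algorithm can remove the dependence on $N$ altogether. The following fact, proved in Section VI-C, is not used in the proofs of the theorems.

**Proposition 1.** *There are instances with binary rewards, $K=3$ and $N=2T^{13}$ on which the expected regret (1) of EFP-MAB is at least $T/8-o(1)$ as $T\to\infty$.*

### B. Performance under Fairness Constraints

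**Theorem 2.** *For all $N,K\ge1$ and $T\ge2$, the regret (2) of EFP-MAB satisfies*

$$\mathbb E[R_T]\le 11N\sqrt{KT\log T}.$$

*Remark 2:* This is [1, Theorem 2] with an explicit constant. It is proved in Section VI-B.

### C. Comparison with Earlier Proofs

The proof in [1] uses three tail estimates: one for the empirical means, one for the benchmark, and Azuma's inequality for the learner. It also needs perturbation bounds for $U_1$, a surrogate regret, and a concavity lemma to return from the surrogate to $R_T$. The route of [3] needs no tail estimate for the benchmark, but it still controls reward noise and sampling noise by martingale concentration in each coordinate.

We keep only the tail estimate for the empirical means. Applied at time $T$, it already covers the reward noise, because

$$Y_a=\sum_i n_T(i)\,\hat g(i,a,T). \tag{3}$$

The sampling noise is measured on the play counts, which are the same for all arms. It therefore needs no union bound over arms, and a variance computation suffices. Unlike [3], we do not obtain exponential tails for the regret, but the theorems of [1] concern only its expectation.

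## V. Conclusion and Future Work

Both regret guarantees for EFP-MAB follow from one comparison between the UCBs and the final empirical means. The max-min guarantee holds uniformly for $N\le T^2$ and can fail for $N=2T^{13}$. We leave open the exponent at which it breaks down.

## VI. Appendix

The only concentration result we use is Hoeffding's inequality [10]: the average of $n$ i.i.d. $[0,1]$-valued variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

We draw in advance a tape of $T$ i.i.d. reward vectors for each meta-arm, and reveal its $n$-th entry at the $n$-th play. This does not change the law of the learner's run.

### A. Proof of Theorem 1

*Step 1: The clean event.* Let $\xi_a$ be the event that

$$|\hat g(i,a,t)-g(i,a)|\le w(n_t(i))\quad\text{for all } i \text{ and all } 0\le t\le T.$$

A violation is impossible at a sample size $n$ with $w(n)\ge1$, which includes $n=0$. If $w(n)<1$, the first $n$ entries of tape $i$ give a violation with probability at most

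$$2e^{-2nw(n)^2}=2e^{2w(n)^2}T^{-4}\le15T^{-4}.$$

Summing over $i\in[K]$ and $n\in[T]$ gives

$$\Pr(\xi_a^c)\le 15K/T^3. \tag{4}$$

*Step 2: Comparison with the final means.* Since $w$ is decreasing, on $\xi_a$ we have

$$g(i,a)\le\bar g(i,a,t)\le g(i,a)+2w_{t,i}\le\hat g(i,a,T)+3w_{t,i}. \tag{5}$$

Multiply by $p_{t,i}$ and sum over $t$ and $i$. Writing $P_i=\sum_t p_{t,i}$, and using (3) and $0\le\hat g\le1$, we get

$$\sum_{t,i}p_{t,i}\,\bar g(i,a,t)\le Y_a+D,\qquad D:=\sum_i|P_i-n_T(i)|+3\sum_{t,i}p_{t,i}w_{t,i}. \tag{6}$$

Note that $D$ does not depend on $a$.

Let $v=U_1(\mathbf p^*,\mathbf g)$. If all the events $\xi_a$ hold, then the choice of $\mathbf p_t$ and the first inequality of (5) give, for every $a$ and $t$,

$$\sum_i p_{t,i}\,\bar g(i,a,t)\ge U_1(\mathbf p_t,\bar{\mathbf g}_t)\ge U_1(\mathbf p^*,\bar{\mathbf g}_t)\ge v.$$

In that case (6) yields $Tv-\min_aY_a\le D$. In every case, $Tv-\min_aY_a\le T$ and $D\ge0$. The benchmark satisfies $\mathbb E[\min_aY_a^*]\le\min_a\mathbb E[Y_a^*]=Tv$, so (4) implies

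$$\mathbb E[R_T]\le\mathbb E[D]+15NK/T^2. \tag{7}$$

*Step 3: The mean of $D$.* Given the past, $\mathbb I(c_t=i)$ is Bernoulli with mean $p_{t,i}$. The differences $\mathbb I(c_t=i)-p_{t,i}$ are therefore centered and uncorrelated across $t$. By Cauchy–Schwarz,

$$\Big(\mathbb E\sum_i|P_i-n_T(i)|\Big)^2\le K\sum_i\mathbb E\big[(P_i-n_T(i))^2\big]=K\sum_{t,i}\mathbb E[p_{t,i}(1-p_{t,i})]\le KT.$$

The radius $w_{t,i}$ is determined by the past, so

$$\mathbb E\sum_{t,i}p_{t,i}w_{t,i}=\mathbb E\sum_t w_{t,c_t}=\mathbb E\sum_i\sum_{s=1}^{n_T(i)}\sqrt{\frac{2\log T}{s}}\le\sqrt{8KT\log T},$$

where we used $\sum_{s\le n}s^{-1/2}\le2\sqrt n$ and $\sum_i\sqrt{n_T(i)}\le\sqrt{KT}$. Since $T\ge2$,

$$\mathbb E[D]\le\sqrt{KT}+3\sqrt{8KT\log T}\le10\sqrt{KT\log T}. \tag{8}$$

Substituting (8) into (7) proves the theorem. ∎

### B. Proof of Theorem 2

Inequalities (4), (5), (6) and (8) do not depend on the rule used to choose $\mathbf p_t$. For each arm $a$, on every outcome,

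$$T\sum_i p_i^*g(i,a)\le\sum_{t,i}p_i^*\,\bar g(i,a,t)+T\,\mathbb I(\xi_a^c),$$

$$\sum_{t,i}p_{t,i}\,\bar g(i,a,t)\le Y_a+D+T\,\mathbb I(\xi_a^c).$$

On $\xi_a$ these follow from (5) and (6). Off $\xi_a$ they hold because both left sides are at most $T$.

Sum each inequality over $a$, and join the two using $U_2(\mathbf p^*,\bar{\mathbf g}_t)\le U_2(\mathbf p_t,\bar{\mathbf g}_t)$. Taking expectations and applying (4) and (8), we obtain

$$\mathbb E[R_T]\le N\big(10\sqrt{KT\log T}+30K/T^2\big).$$

If $K\le T/15$, then $30K/T^2\le1\le\sqrt{KT\log T}$, and the theorem follows. Otherwise it follows from $R_T\le NT$. ∎

### C. Proof of Proposition 1

Split the arms into two halves of size $T^{13}$. Meta-arm 1 contains all arms and gives them independent Bernoulli$(3/4)$ rewards. Meta-arms 2 and 3 are the two halves, and each gives reward $1$ to its own members. Then $\mathbf p^*=(1,0,0)$. Hoeffding's inequality and a union bound give

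$$\mathbb E[\min_aY_a^*]\ge\tfrac58T\,(1-2Ne^{-T/32})=\tfrac58T-o(1).$$

Let $m=\lfloor8\log T\rfloor$, so that $w(m)<1/2$, and take $T$ large enough that $m\le T$. A given arm has only zeros in the first $m$ entries of tape 1 with probability $4^{-m}\ge T^{-12}$. With probability at least $1-2e^{-T}$, each half contains such an arm. Call these arms $a_2$ and $a_3$.

On this event, suppose that $n_{t-1}(1)=m$. Arms in the same half have identical UCBs under meta-arms 2 and 3. Under meta-arm 1, the arms $a_2$ and $a_3$ have the smallest possible UCB, namely $w(m)$. Thus the minimum defining $U_1(\mathbf p,\bar{\mathbf g}_t)$ is attained at $a_2$ or $a_3$ for every $\mathbf p$.

Since $\bar g(2,a_2,t)=\bar g(3,a_3,t)=1$, moving the mass $p_1$ in equal parts to meta-arms 2 and 3 raises both values by at least $p_1(1/2-w(m))$. Hence $p_{t,1}=0$.

Meta-arm 1 is therefore played at most $m$ times and gives nothing to $a_2$ or $a_3$, so $Y_{a_2}+Y_{a_3}\le T$. It follows that $\mathbb E[\min_aY_a]\le T/2+2Te^{-T}$, and $\mathbb E[R_T]\ge T/8-o(1)$. ∎
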